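# The entropy cost of weak-signal quantum reservoir computing in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contractive quantum reservoir whose channels are unital, or share a fixed point, has a constant filter. We find the sharp quantitative form of this obstruction for independent, identically distributed inputs from a finite set, readouts of norm at most one, and outputs close to $\lambda F$, where $F$ is a centered fading memory functional and $\lambda\to0$. The answer is a constant $\mathcal C(F)$, defined through the state-affine realizations of $F$ that are non-expansive in a Hilbert norm. When it is finite, the least entropy that a reservoir with the echo state and fading memory properties removes per step is $(\mathcal C(F)+o(1))\lambda^2$. The same constant fixes the lifetime of unital reservoirs. In the limit of long runs, weak signal and small mean relative error, $N$ steps require dimension $\exp[(\mathcal C(F)+o(1))\lambda^2N]$, with or without contractivity, and this dimension suffices. The Hilbert norm cannot be replaced by the arbitrary norm that characterizes the echo state property: for each $\alpha\in(1,2)$ we give a four-level reservoir whose output costs $\lambda^{\alpha+o(1)}$ to reproduce exactly at strength $\lambda$. We also evaluate $\mathcal C$ for linear filters of fair bits, and show that Markov chains lose at most a factor $\pi/2$ in this constant, which is sharp.

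## I. Introduction

Quantum reservoir computing (QRC) processes a time series by letting it drive a quantum system and reading out expectation values [1]. Two properties are required of the dynamics. The echo state property (ESP) [2] says that the input history determines the state. The fading memory property (FMP) [3] says that remote inputs have little influence on it. A reservoir therefore has to discard old information continually while it keeps responding to new inputs.

Martínez-Peña and Ortega [4] studied these requirements by writing finite-dimensional reservoirs as state-affine systems (SAS) [5],
$$x_t=p(z_t)x_{t-1}+q(z_t).$$
For compact input sets, they showed that the ESP and FMP hold exactly when the matrices $p(z)$ are uniform strict contractions in *some* norm. Under that condition they proved two obstructions. Unital channels give the constant filter $I/d$, and the filter is constant exactly when the channels have an input-independent fixed point. Related design conditions appear in [6, 7]. These statements are qualitative. They do not say how far from a common fixed point a reservoir must be to perform a given task, or for how long a unital reservoir can perform it.

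The closest quantitative result that we know is due to Nayak [8]. Consider a $d$-level automaton built from unitaries and projective measurements that reports the latest of a stream of fair bits with bias $\lambda$ for $N$ steps. His entropy argument gives $\ln d\ge N\lambda^2/2$. This concerns a task without memory. Still et al. [9] and Ding and Qiu [10] bound dissipated work by the non-predictive information in the state, and Cenedese et al. [11] study the work of injecting inputs. Those works do not minimize the cost over all reservoirs with a prescribed filter. Baumann, Stein and Linnhoff-Popien [12] bound the memory depth under local depolarizing noise in terms of an entropy budget, sharply up to constants in the exponent.

Here we answer both questions, with the exact constant, for every fading memory task in the weak-signal limit. Throughout, inputs are independent and identically distributed on a finite set, and the readout is one observable of norm at most one. To each centered fading memory functional $F$ we attach a number $\mathcal C(F)\in[0,\infty]$. It measures the size of the term $q$ in the best SAS for $F$ that is non-expansive in a Hilbert norm.

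- Theorem 4 shows that $\mathcal C(F)$ is the optimal coefficient of $\lambda^2$ in the entropy removed per step by a reservoir with the ESP, the FMP and output $\lambda F+o(\lambda)$.
- Theorem 5 shows that it is also the optimal coefficient of $N\lambda^2$ in $\ln d$ for unital reservoirs that follow $\lambda F$, in mean, over a long run of $N$ steps. The lower bound needs no contractivity.
- Theorem 8 shows that the norm in the criterion of [4] matters. For exact reproduction of $\lambda F$, every exponent in $(1,2)$ occurs in place of the quadratic law.

The main tool is Proposition 3: every reservoir that removes little entropy responds almost like an SAS that is non-expansive in a Hilbert norm, with an error independent of the dimension.

Section II sets up the notation and defines $\mathcal C(F)$. Section III proves the main results. Section IV treats linear filters and compares quantum with classical reservoirs. Section V concludes.

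## II. Definitions

### A. Quantum definitions

Reservoirs have a finite dimension $d$, and logarithms are natural. The symbol $\|\cdot\|$ denotes the operator norm or the norm of a vector, and $\|\cdot\|_1,\|\cdot\|_2$ are Schatten norms. A *channel* $T$ is a completely positive, trace-preserving map, with adjoint $T^*$. It is *unital* if $T(I)=I$, and *strictly contractive* if it shrinks all trace distances between states by a factor smaller than one.

We write $S(\rho)$ for the von Neumann entropy and $S(\rho\|\sigma)$ for the relative entropy, and use the following standard facts [13]. The relative entropy is jointly convex and does not increase under channels or measurements. For Hermitian $X$ we have $\|T^*X\|\le\|X\|$ and Kadison's inequality $(T^*X)^2\le T^*(X^2)$. Any two states satisfy
$$\|\rho^{1/2}-\sigma^{1/2}\|_2^2\le\min\{\|\rho-\sigma\|_1,\;S(\rho\|\sigma)\}.\tag{1}$$
The first bound is the Powers–Størmer inequality [14]. The second follows from $S(\rho\|\sigma)\ge-2\ln\operatorname{tr}(\rho^{1/2}\sigma^{1/2})$.

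Our constructions encode vectors in anticommuting observables, as Tsirelson did [15]. For even $K$, take anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_K$ in dimension $d_0=2^{K/2}$. For $v\in\mathbb R^K$ with $\|v\|\le1$, set
$$\gamma(v)=\sum_jv_j\gamma_j,\qquad\omega(v)=\frac{I+\gamma(v)}{d_0}.$$
Since $\gamma(v)$ is traceless and $\gamma(v)^2=\|v\|^2I$, the operator $\omega(v)$ is a state and $\operatorname{tr}[\gamma(c)\omega(v)]=\langle c,v\rangle$. Moreover, $S(\omega(v)\|I/d_0)=\psi(\|v\|)$, where
$$\psi(s)=\tfrac{1+s}2\ln(1+s)+\tfrac{1-s}2\ln(1-s)=\tfrac12s^2+O(s^4),\qquad\tfrac12s^2\le\psi(s)\le s^2.\tag{2}$$

The $\gamma_j$ generate the full matrix algebra, whose automorphisms are inner. Hence every orthogonal map of $\mathbb R^K$ is implemented by a unitary conjugation. By the singular value decomposition, a real matrix $M$ with $\|M\|\le1$ is a convex combination of orthogonal matrices. There is therefore a unital channel $\Gamma_M$ with
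$$\Gamma_M\,\omega(v)=\omega(Mv).\tag{3}$$

### B. RC definitions

The inputs $z_t$ are independent, with common law $\mu$ on a finite set $D$, and $\mu_*=\min_z\mu(z)>0$. The symbol $\mathbb E$ denotes expectation. Words $w=w_1\cdots w_k$ list the oldest input first, and $|w|=k$. For a family of maps $p(z)$ we put $p_w=p(w_k)\cdots p(w_1)$.

*Targets and kernels.* A functional $F:D^{\mathbb Z_-}\to\mathbb R$ has the FMP when it is continuous in the product topology. We call it a *target* if also $\mathbb EF=0$. Let $F[w]$ be the conditional mean of $F$ given that the last $|w|$ inputs spell $w$. The *kernel* of $F$ is
$$f(z,w)=F[zw]-F[w].$$
It records what is gained by revealing one more past input. For a target, the partial sums of $\sum_{k\ge0}f(z_{-k},z_{-k+1}\cdots z_0)$ equal $F[z_{-k}\cdots z_0]$, and they converge uniformly to $F$. Convergence of functionals in mean implies pointwise convergence of their kernels, because $|F[w]|\le\mu_*^{-|w|}\mathbb E|F|$.

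*Reservoirs.* A reservoir $T$ consists of channels $T_z$, $z\in D$, and a Hermitian readout $O$ with $\|O\|\le1$. It is unital, or strictly contractive, when all its channels are. We call it *stable* when it has the ESP and the FMP. This means that $\rho_t=T_{z_t}\rho_{t-1}$ has a unique solution $U_T(\mathbf z)$ in states for each left-infinite input, and that $U_T(\mathbf z)_0$ is continuous in $\mathbf z$. Strictly contractive reservoirs are stable [4].

Write $\bar T=\mathbb ET_z$. A stable reservoir has a *mean state* $\bar\rho=\mathbb E\,U_T(\mathbf z)_0$, which is fixed by $\bar T$. Its *output* is $H_T(\mathbf z)=\operatorname{tr}[O\,U_T(\mathbf z)_0]$, with kernel
$$\operatorname{tr}[O\,T_w(T_z\bar\rho-\bar\rho)].\tag{4}$$

*Entropy cost.* For any reservoir and any state, consider the Holevo quantity
$$\chi(\rho)=\mathbb E\,S(T_z\rho\,\|\,\bar T\rho)=S(\bar T\rho)-\mathbb E\,S(T_z\rho).$$
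It is convex in $\rho$ and at most $\ln|D|$. The *entropy cost* of a stable reservoir is
$$\chi_T=\chi(\bar\rho)=S(\bar\rho)-\mathbb E\,S(T_z\bar\rho).$$
This is the mean entropy that one step removes from $\bar\rho$. For independent inputs it is the informational dissipation of [9, 10].

The cost quantifies both obstructions of [4]. First, $\chi_T=0$ exactly when the channels have an input-independent fixed point. Second,
$$\chi_T\le\max_z\ln\|T_z(I)\|,$$
so a lower bound on $\chi_T$ is a lower bound on non-unitality. Indeed, if $T_z(I)\le e^bI$, then $S(T_z\rho\|I/d)\le S(T_z\rho\|T_z(I/d))+b\le S(\rho\|I/d)+b$.

*Euclidean SAS.* A *Euclidean SAS* consists of a real Hilbert space $\mathcal K$, operators $p(z)$ on it, and vectors $q(z)$ and $c$, such that
$$\|p(z)\|\le1,\qquad\mathbb Eq(z)=0,\qquad\|c\|\le1.$$
Its *kernel* is $\langle c,p_wq(z)\rangle$ and its *cost* is $\frac12\mathbb E\|q(z)\|^2$. For a target $F$ with kernel $f$, define
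$$\mathcal C(F)=\inf\Big\{\tfrac12\mathbb E\|q(z)\|^2:\ \langle c,p_wq(z)\rangle=f(z,w)\text{ for all }z,w\Big\}.\tag{5}$$
The infimum runs over Euclidean SAS, and it is $\infty$ if none has this kernel.

A Euclidean SAS has *rate* $r\in(0,1)$ if $\mathcal K$ is finite-dimensional and $\|p(z)\|\le r$ for all $z$. In that case $x_t=p(z_t)x_{t-1}+q(z_t)$ has a unique bounded solution. The functional $\langle c,x_0\rangle$ is then a target with kernel $\langle c,p_wq(z)\rangle$.

**Lemma 1.** *Let $F$ be a target.*

*(i) Suppose that the kernels of a sequence of Euclidean SAS converge pointwise to the kernel of $F$, and that their costs have upper limit at most $C<\infty$. Then $\mathcal C(F)\le C$.*

*(ii) If $\mathcal C(F)<\infty$ and $\varepsilon>0$, there is a Euclidean SAS of some rate $r<1$ whose cost is at most $\mathcal C(F)+\varepsilon$ and whose functional is uniformly within $\varepsilon$ of $F$.*

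*Proof.* (i) The vectors $q_n(z)$ are bounded because $\mu_*>0$. The Hilbert space ultraproduct of the systems along a free ultrafilter is a Euclidean SAS. It has the limiting kernel and cost at most $C$.

(ii) Take a system in (5) of cost at most $\mathcal C(F)+\varepsilon$, and replace $p$ by $rp$. By Abel summation, its functional becomes $(1-r)\sum_kr^kF[z_{-k}\cdots z_0]$, which tends uniformly to $F$ as $r\to1$. Fix $r$ close to one. Compress $rp(z)$ and $c$ to the span of the vectors $p_wq(z)$ with $|w|\le m$. This preserves the cost and the kernel for $|w|\le m$. It changes the functional by at most $2r^{m+1}\max_z\|q(z)\|/(1-r)$, which is small for large $m$. ∎

## III. Results

We first extract a Euclidean SAS from an arbitrary reservoir. This gives the lower bounds of the next three subsections, each of which is paired with a construction.

### A. A Euclidean SAS inside every reservoir

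A second-order expansion of the entropy is not enough for our purposes. The dimension may grow as the signal weakens, and the input may act strongly on a part of the state that has small weight. The next inequality, a Bernstein form of the transportation lemma [16], covers both possibilities.

**Lemma 2.** *If $s=S(\rho\|\sigma)<\infty$ and $X$ is Hermitian, then*
$$|\operatorname{tr}[(\rho-\sigma)X]|\le\sqrt{2s\operatorname{tr}(\sigma X^2)}+\tfrac13s\|X\|.$$

*Proof.* Measuring $X$ gives distributions $P$ and $Q$ with relative entropy at most $s$. Put $v=\operatorname{tr}(\sigma X^2)$ and $b=\|X\|$. We use the variational formula for relative entropy, the bound $\ln x\le x-1$, and the bound $e^x-1-x\le x^2/(2-2|x|/3)$ for $|x|<3$. For $t>0$ with $tb<3$, they give
$$t(E_PX-E_QX)\le s+E_Q(e^{tX}-1-tX)\le s+\frac{t^2v}{2(1-tb/3)}.$$
With $1/t=u+b/3$, this reads $E_PX-E_QX\le sb/3+su+v/(2u)$. Take the infimum over $u>0$, and repeat with $-X$. ∎

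**Proposition 3.** *Let $T$ be any reservoir and $\rho$ any state. Put $\sigma=\bar T\rho$, $\chi=\chi(\rho)$, $\eta=\|\sigma-\rho\|_1$, and*
$$g(z,w)=\operatorname{tr}[O\,T_w(T_z\rho-\sigma)].$$
*There is a Euclidean SAS of cost at most $\chi$ such that, for all $z$ and $w$,*
$$|g(z,w)-\langle c,p_wq(z)\rangle|\le\frac{3(|w|+1)}{\mu_*}\big(\chi+\sqrt{\chi\eta}\big).\tag{6}$$

*Proof.* Let $\mathcal K$ be the space of complex $d\times d$ matrices with the real inner product $\operatorname{Re}\operatorname{tr}(A^\dagger B)$. Put $\xi=\sigma^{1/2}$ and $s_z=S(T_z\rho\|\sigma)$. Then $\mathbb Es_z=\chi$ and $s_z\le\chi/\mu_*$.

We first construct the inhomogeneous term. Consider the pairs $(A,X)$ with $A\in\mathcal K$ and $X$ Hermitian, with the seminorm $\sqrt{2s_z}\|A\|_2+s_z\|X\|/3$. By Lemma 2, this seminorm dominates the functional $(X\xi,X)\mapsto\operatorname{tr}[(T_z\rho-\sigma)X]$ on the subspace of pairs $(X\xi,X)$. A Hahn–Banach extension gives $b_z\in\mathcal K$ with
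$$\|b_z\|_2^2\le2s_z,\qquad\big|\operatorname{tr}[(T_z\rho-\sigma)X]-\langle b_z,X\xi\rangle\big|\le\tfrac13s_z\|X\|.\tag{7}$$

For the linear part we use the contraction from Petz's proof of monotonicity [17]. Put $\xi_z=(T_z\sigma)^{1/2}$. Kadison's inequality gives $\|(T_z^*X)\xi\|_2\le\|X\xi_z\|_2$ for Hermitian $X$. Hence $X\xi_z\mapsto(T_z^*X)\xi$ is well defined and extends to an operator $V_z$ on $\mathcal K$ with $\|V_z\|\le1$. Comparing both $\xi_z$ and $\xi$ with $(T_z\rho)^{1/2}$ by means of (1), we get
$$\|\xi_z-\xi\|_2\le\kappa:=\sqrt\eta+\sqrt{\chi/\mu_*}.$$
Therefore
$$\|V_z(X\xi)-(T_z^*X)\xi\|_2=\|V_z(X\xi-X\xi_z)\|_2\le\kappa\|X\|.$$
Adjoint channels do not increase the operator norm. For $|w|=k$, a telescoping sum thus gives
$$\|(T_w^*O)\xi-V_{w_1}\cdots V_{w_k}(O\xi)\|_2\le k\kappa.\tag{8}$$

Let $p(z)$ be the adjoint of $V_z$ and let $c=O\xi$, so that $\|c\|_2\le1$. By (8), and by (7) with $X=T_w^*O$,
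$$|g(z,w)-\langle c,p_wb_z\rangle|\le k\kappa\sqrt{2s_z}+\tfrac13s_z\le\frac{3(k+1)}{2\mu_*}\big(\chi+\sqrt{\chi\eta}\big).$$
Finally, set $q(z)=b_z-\mathbb Eb_z$. Since $g(z,w)$ has mean zero in $z$, this at most doubles the error. Also $\mathbb E\|q(z)\|_2^2\le\mathbb E\|b_z\|_2^2\le2\chi$. ∎

### B. The entropy cost of a filter

The next theorem is the sharp weak-signal version of the fixed-point obstruction. The dimension is allowed to vary along the sequences.

**Theorem 4.** *Let $F$ be a target, and let $\lambda_n>0$ tend to zero.*

*(i) If stable reservoirs $T_n$ satisfy $\mathbb E|H_{T_n}/\lambda_n-F|\to0$, then*
$$\liminf_n\frac{\chi_{T_n}}{\lambda_n^2}\ge\mathcal C(F).$$

*(ii) If $\mathcal C(F)<\infty$, there are strictly contractive reservoirs $T_n$ such that $H_{T_n}/\lambda_n\to F$ uniformly and $\chi_{T_n}/\lambda_n^2\to\mathcal C(F)$.*

*Proof.* (i) Suppose that $\chi_{T_n}/\lambda_n^2\to C<\infty$ along a subsequence. Apply Proposition 3 to the mean state. Then $\eta=0$, and $g$ is the kernel (4) of $H_{T_n}$. Divide the resulting vectors $q(z)$ by $\lambda_n$. The costs become at most $\chi_{T_n}/\lambda_n^2$, and for each word the error in (6) becomes $O(\lambda_n)$. Lemma 1(i) gives $\mathcal C(F)\le C$.

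(ii) Take a system of rate $r$ from Lemma 1(ii), padded with zeros so that $\mathcal K=\mathbb R^K$ with $K$ even. For $\lambda\max_z\|q(z)\|\le1-r$, define a reservoir of the reset type used in [18]:
$$T_z(A)=r\,\Gamma_{p(z)/r}(A)+(1-r)\operatorname{tr}(A)\,\omega\!\left(\frac{\lambda q(z)}{1-r}\right),\qquad O=\gamma(c).\tag{9}$$
It is strictly contractive, and (3) gives $T_z\omega(v)=\omega(p(z)v+\lambda q(z))$. Its solution is therefore $\omega(\lambda x_t)$, its output is $\lambda\langle c,x_0\rangle$, and its mean state is $I/d_0$. By (2),
$$\chi_T=\mathbb E\,\psi(\lambda\|q(z)\|)=\tfrac12\lambda^2\,\mathbb E\|q(z)\|^2+O(\lambda^4).\tag{10}$$
Let the $\varepsilon$ of Lemma 1(ii) tend to zero slowly enough with $n$. This gives uniform convergence and $\limsup_n\chi_{T_n}/\lambda_n^2\le\mathcal C(F)$. Part (i) gives the reverse inequality. ∎

### C. The lifetime of unital reservoirs

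We now drop stability and start the reservoir in a state $\rho_0$. Put
$$y_t=\operatorname{tr}[O\,T_{z_1\cdots z_t}\rho_0],\qquad F_t=F(\dots,z_{t-1},z_t).$$
We say that the reservoir *tracks $\lambda F$ for $N$ steps with tolerance $\delta$* if
$$\frac1N\sum_{t=1}^N\mathbb E|y_t-\lambda F_t|\le\delta\lambda.$$

**Theorem 5.** *Let $F$ be a target.*

*(i) Consider a sequence of reservoirs, each with an input-independent fixed state $\rho^*$, that track $\lambda F$ for $N$ steps with tolerance $\delta$. Suppose that $\lambda\to0$, $\delta\to0$ and $N\lambda\to\infty$ along the sequence. Then*
$$\liminf\frac{S(\rho_0\|\rho^*)}{N\lambda^2}\ge\mathcal C(F).$$
*In particular, if the reservoirs are unital, then*
$$\liminf\frac{\ln d}{N\lambda^2}\ge\mathcal C(F).$$

*(ii) Suppose that $\mathcal C(F)<\infty$, and fix $\delta>0$. For every sufficiently small $\lambda$ and every $N\ge N_0(\lambda)$, some strictly contractive unital reservoir, suitably initialized, tracks $\lambda F$ for $N$ steps with tolerance $\delta$ and has*
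$$\ln d\le(\mathcal C(F)+\delta)\,N\lambda^2.$$

*Proof of (i).* Pass to a subsequence on which $S(\rho_0\|\rho^*)/(N\lambda^2)\to C<\infty$. Let $\rho_t=\bar T^t\rho_0$. We begin with the entropy increment of [8], written for relative entropy:
$$\chi(\rho_t)=\mathbb E\,S(T_z\rho_t\|\rho^*)-S(\rho_{t+1}\|\rho^*)\le S(\rho_t\|\rho^*)-S(\rho_{t+1}\|\rho^*).$$
By convexity, the time average $\rho=\frac1N\sum_{t=0}^{N-1}\rho_t$ satisfies
$$\chi(\rho)\le S(\rho_0\|\rho^*)/N=(C+o(1))\lambda^2.$$
It also satisfies $\|\bar T\rho-\rho\|_1\le2/N$. For this state, the error in (6) is therefore $o(\lambda)$ for each fixed word, and
$$g(z,w)=\frac1N\sum_{t=0}^{N-1}\operatorname{tr}[O\,T_w(T_z\rho_t-\rho_{t+1})].$$

The term with index $t$ is the kernel of $y_{t+1+|w|}$, evaluated at $(z,w)$. All but $|w|$ of these times lie in $[1,N]$, so
$$|g(z,w)-\lambda f(z,w)|\le2\mu_*^{-|w|-1}\delta\lambda+O(|w|/N)=o(\lambda).$$
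Divide $q$ by $\lambda$ and apply Lemma 1(i) to obtain $\mathcal C(F)\le C$. In the unital case, take $\rho^*=I/d$ and use $S(\rho_0\|I/d)\le\ln d$. ∎

The reservoir (9) is not a good starting point for (ii), since supplying each of its resets from a store of purity would lose a factor $1/(1-r)$. We instead write the input by a small coherent rotation out of a polarized direction. The polarization is restored from an information battery [19].

*Proof of (ii).* By Lemma 1(ii), take a system of rate $r$ and cost $Q\le\mathcal C(F)+\delta/4$ whose functional is within $\delta/4$ of $F$. The system also has every larger rate. Increase $r$, and choose $a\in(0,1)$ small, so that
$$Q\,\frac{\ln\beta}{2ra}\le\mathcal C(F)+\frac\delta2,\qquad\beta=\frac{1+a}{1-a}.\tag{11}$$
After padding, $\mathbb R^K=\mathbb Re\oplus\mathcal K$, with $K$ even and $e$ a unit vector. Implicit constants below may depend on these choices, but not on $\lambda$, $t$ or $N$.

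*Step 1: an auxiliary reservoir.* Define
$$A_z=q(z)e^\top-e\,q(z)^\top,\qquad M_z=\exp\!\Big(\frac{\lambda}{ra}A_z\Big)\Big(1\oplus\frac{p(z)}r\Big).$$
Since $A_z$ is antisymmetric, $\|M_z\|\le1$. The auxiliary reservoir applies $\Gamma_{M_z}$ with probability $r$ and otherwise resets to $\omega(ae)$. It starts in $\omega(ae)$, and its readout is $\gamma(c)$.

Its state has the form $\omega(ae+u_t)$ with $u_0=0$. Using $A_ze=q(z)$ and $A_z^2e=-\|q(z)\|^2e$, we find
$$u_t=rM_{z_t}u_{t-1}+\lambda q(z_t)-\frac{\lambda^2}{2ra}\|q(z_t)\|^2e+O(\lambda^3).\tag{12}$$
Here $\|rM_z\|\le r$ and $rM_z=(r\oplus p(z))+O(\lambda)$. It follows that $u_t=\lambda x_t+O(\lambda^2)$, where $x_t$ is the SAS trajectory started at zero. The output is thus within $\lambda\,[\delta/4+O(\lambda)+O(r^t)]$ of $\lambda F_t$.

Averaging (12), and using that $z_t$ is independent of $u_{t-1}$, gives $\mathbb Eu_t=O(\lambda^2)$. Consequently $m_t=-\langle e,\mathbb Eu_t\rangle$ satisfies $m_t=rm_{t-1}+\lambda^2Q/(ra)+O(\lambda^3)$, and so
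$$(1-r)m_t=(1-r^t)\frac{\lambda^2Q}{ra}+O(\lambda^3).\tag{13}$$

*Step 2: the consumption of the resets.* A reset can be performed as follows. Measure $\gamma(e)$, with outcome $s=\pm1$. Draw an independent sign $s'$ of mean $a$, and prepare $\omega(s'e)$. Put $J_t=(s'-s)/2$ if a reset occurs at time $t$, and $J_t=0$ otherwise. Then $\mathbb EJ_t=(1-r)m_{t-1}/2$. By (13), there is $C_1>0$ such that
$$-C_1\lambda^3\le\mathbb EJ_t\le\frac{\lambda^2Q}{2ra}+C_1\lambda^3.$$

Conditioning on $J_{t'}$, for $t'<t$, affects $J_t$ only through the state at time $t'$. The averaged channel contracts trace distances by $r$, so $\operatorname{Cov}(J_{t'},J_t)=O(r^{t-t'})$. Hence $W_t=J_1+\dots+J_t$ has variance $O(t)$. Apply Chebyshev's inequality at the multiples of $\lfloor\varepsilon N\rfloor$, for any fixed $\varepsilon>0$, and use $|J_t|\le1$ in between. This shows that $\max_{t\le N}|W_t-\mathbb EW_t|/N\to0$ in probability.

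Set
$$j_0=\lceil2C_1\lambda^3N\rceil,\qquad L=\Big\lceil\frac{N\lambda^2Q}{2ra}\Big\rceil+2j_0.$$
For fixed $\lambda$, with probability tending to one as $N\to\infty$,
$$0<j_0+W_t<L\quad\text{for all }t\le N.\tag{14}$$

*Step 3: a unital reset.* Add a battery $\bigoplus_{j=0}^L\mathbb C^{n_j}$ with $n_j=\lceil N^2\beta^j\rceil$. Let $\Pi_j$ project onto level $j$, with $\Pi_{-1}=\Pi_{L+1}=0$. Put $P_\pm=(I\pm\gamma(e))/2$. The mutually orthogonal projections
$$E_j=\Pi_{j+1}\otimes P_++\Pi_j\otimes P_-,\qquad-1\le j\le L,$$
sum to the identity. Therefore
$$\mathcal R(A)=\sum_j\operatorname{tr}(E_jA)\frac{E_j}{\operatorname{tr}E_j},\qquad T_z=r\,\mathrm{id}\otimes\Gamma_{M_z}+(1-r)\mathcal R$$
are unital channels. Start in $(\Pi_{j_0}/n_{j_0})\otimes\omega(ae)$ and read out $I\otimes\gamma(c)$.

Consider a state $(\Pi_j/n_j)\otimes\sigma$ with $0<j<L$. On it, $\mathcal R$ measures $\gamma(e)$ with outcome $s$, which selects $E_i$ with $i=j-(1+s)/2$. It then prepares $\omega(s'e)$, together with the maximally mixed state of level $j+(s'-s)/2$. The probability that $s'=1$ is
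$$\frac{n_{i+1}}{n_i+n_{i+1}}=\frac{1+a}2+O(N^{-2}).$$
This is the reset of Step 2, up to an error $O(N^{-2})$ per step. By (14), the two processes can be coupled so that they agree up to time $N$ with probability tending to one. Their outputs therefore differ by $o(1)$ in mean, uniformly in $t\le N$.

Finally, mix each $T_z$ with the completely depolarizing channel, with weight $N^{-2}$. The result is unital and strictly contractive, and the outputs change by at most $2/N$. The tolerance is at most $\delta$ for small $\lambda$ and large $N$. The dimension $d=d_0\sum_jn_j$ satisfies
$$\ln d=L\ln\beta+O(\ln N)=N\lambda^2\Big[Q\frac{\ln\beta}{2ra}+O(\lambda)\Big]+O(\ln N),$$
and (11) completes the proof. ∎

**Remark 6.** Unitary encoding followed by unital noise, the model discussed in [4], falls under part (i) however weak the noise is, and even when there is none. For a general common fixed point, $S(\rho_0\|\rho^*)$ cannot be replaced by a function of $d$. To see this, add to (9) one absorbing level, reached with probability $N^{-2}$ per step. This creates an input-independent fixed point and changes the first $N$ outputs by at most $2/N$.

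### D. The role of the contraction norm

The centered output of a stable reservoir has a kernel $c^\top p_wq(z)$ with finite real matrices. By (4), we may take for $p(z)$ the Bloch matrices of [4], and for $q(z)$ the Bloch vector of $T_z\bar\rho-\bar\rho$. Restricting to an invariant subspace, we may assume that the vectors $p_wq(z)$ span the space. Passing to a quotient, we may also assume that no nonzero $x$ has $c^\top p_wx=0$ for all $w$. We call a representation with these two properties and with $\mathbb Eq(z)=0$ *minimal*. For such targets, (5) is a semidefinite program.

**Proposition 7.** *If a target $F$ has a minimal representation $(p,q,c)$, then*
$$\mathcal C(F)=\tfrac12\inf\big\{\mathbb E\,q(z)^\top Gq(z):\ G\succeq cc^\top,\ G\succeq p(z)^\top Gp(z)\text{ for all }z\big\}.$$
*In particular, $\mathcal C(F)<\infty$ if and only if the matrices $p(z)$ are non-expansive in a common inner-product norm.*

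*Proof.* A feasible $G$ defines a Euclidean SAS with the required kernel on the quotient by $\ker G$.

Conversely, let $(p',q',c')$ be a Euclidean SAS on $\mathcal K$ with this kernel. Say that $\xi\in\mathcal K$ *represents* $x$ if $\langle c',p'_w\xi\rangle=c^\top p_wx$ for all $w$. By the spanning property, every $x$ has a representative. The representatives form a coset of the closed subspace $\mathcal N$ of vectors representing zero, and this coset depends linearly on $x$. Let $x^\top Gx$ be its squared norm in $\mathcal K/\mathcal N$.

If $\xi$ represents $x$, then $|c^\top x|\le\|\xi\|$ and $p'(z)\xi$ represents $p(z)x$. Thus $G$ is feasible. Since $q'(z)$ represents $q(z)$, we have $q(z)^\top Gq(z)\le\|q'(z)\|^2$. This proves the formula.

For feasible $G$, the equation $Gx=0$ forces $c^\top p_wx=0$ for all $w$, so $G$ is positive definite. Conversely, any inner product that makes the $p(z)$ non-expansive becomes feasible after scaling. ∎

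Stability only provides a contraction in some norm. We now show that when no inner-product norm is available, the cost can follow a different power of $\lambda$.

Let the inputs be uniform on $\{-1,1\}$. Let $R(w)$ be the Rudin–Shapiro sign [20], which is $-1$ raised to the number of indices $i$ with $w_i=w_{i+1}=-1$. For $1<\alpha<2$, put $\tau=2^{1/\alpha-1}$ and
$$F_\alpha(\mathbf z)=(1-\tau)\sum_{m\ge0}\tau^m\,z_{-m}\,R(z_{-m+1}\cdots z_0).\tag{15}$$
This is a target with kernel $(1-\tau)\tau^{|w|}zR(w)$. The example exploits the known gap between Euclidean and general contraction norms for sets of matrices [21].

**Theorem 8.** *The target $F_\alpha$ is the output of a strictly contractive reservoir of dimension four, and $\mathcal C(F_\alpha)=\infty$. Let $\chi_\alpha(\lambda)$ be the infimum of $\chi_T$ over stable reservoirs of any finite dimension with $H_T=\lambda F_\alpha$ exactly. There are $c_1,c_2>0$, depending on $\alpha$, such that for all small $\lambda$,*
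$$c_1\frac{\lambda^\alpha}{\ln(1/\lambda)}\le\chi_\alpha(\lambda)\le c_2\,\lambda^\alpha\ln(1/\lambda).$$

*Proof.* On pairs $(s,i)\in\{-1,1\}^2$, define $\Lambda_z(s,i)=(sR(iz),z)$, where $iz$ is a two-letter word. Consider the Markov chain that applies $\Lambda_z$ with probability $\tau$ and otherwise jumps to $(z,1)$. It is strictly contractive. Conditioning on the time of the last jump shows that the mean of $s$ is (15).

For small $\lambda$, let $k=\lceil\alpha\log_2(1/\lambda)\rceil$. Then $\lambda^\alpha$, $2^{-k}$ and $\lambda\tau^k$ agree up to constant factors.

*Lower bound.* Take any Euclidean SAS and put $b=q(1)$. Let $b_j^\pm$ be the sum of $R(w)p_wb$ over the words of length $j$ that end in $\pm1$, with $b_0^+=b$ and $b_0^-=0$. Then
$$b_{j+1}^\pm=p(\pm1)(b_j^+\pm b_j^-).$$
As in the Rudin–Shapiro argument, the parallelogram law gives $\|b_j^+\|^2+\|b_j^-\|^2\le2^j\|b\|^2$. Hence
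$$\Big|2^{-j}\sum_{|w|=j}R(w)\langle c,p_wb\rangle\Big|\le2^{(1-j)/2}\|b\|.\tag{16}$$
For the kernel of $F_\alpha$, the left side would be $(1-\tau)\tau^j$. This contradicts (16) for large $j$, since $\tau>2^{-1/2}$. Thus $\mathcal C(F_\alpha)=\infty$.

Now suppose that $H_T=\lambda F_\alpha$. Apply (16) to the system that Proposition 3 gives at the mean state, for which $\|b\|^2\le2\chi_T$. We obtain
$$\lambda(1-\tau)\tau^k\le2^{1-k/2}\sqrt{\chi_T}+6(k+1)\chi_T.$$
One of the two terms on the right is at least half the left side. In either case, $\chi_T$ is at least a constant times $2^{-k}/k$.

*Upper bound.* Put $r=1-1/k$. For small $\lambda$ we have $r\ge\tau$ and $r^{-k}\le4$. We realize the terms $m<k$ and $m\ge k$ of $2\lambda F_\alpha$ separately.

For the first part, take orthonormal vectors $e_w$ indexed by the words with $|w|<k$. Set $p(z)e_w=re_{wz}$, with $e_{wz}=0$ when $|wz|=k$, and
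$$q(z)=zBe_\emptyset,\qquad c=\frac{1-\tau}B\sum_{|w|<k}(\tau/r)^{|w|}R(w)e_w,$$
where $B>0$ makes $\|c\|=1$. This system has rate $r$, and its functional is the sum of the terms $m<k$ of (15). Since $2\tau^2>1$, we have $B^2=O(2^k\tau^{2k})$, and so $\lambda^2B^2=O(2^{-k})$. In particular, $2\lambda B\le1-r$ for small $\lambda$. We can therefore use (9) with strength $2\lambda$. Its cost is $\psi(2\lambda B)=O(2^{-k})$.

For the second part, use a Markov chain with an idle state and active states $(j,s,i)$, $0\le j\le k$. At each step it is reset with probability $1-r$. A reset leads to $(0,z,1)$ with probability $\nu$, and to the idle state otherwise. Without a reset:

- the idle state stays idle;
- a state with $j<k$ moves to $(j+1,\Lambda_z(s,i))$;
- a state with $j=k$ moves to $(k,\Lambda_z(s,i))$ with probability $\tau/r$, and becomes idle otherwise.

Read out $s$ when $j=k$, and zero otherwise. For $m\ge k$, the coefficient of $z_{-m}R(z_{-m+1}\cdots z_0)$ in the output is $(1-r)\nu r^k\tau^{m-k}$. It has the required value when
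$$\nu=2k\lambda(1-\tau)(\tau/r)^k=O(k2^{-k}).$$
The probability of being active is at most $\nu$ and does not depend on the inputs. Hence the cost is at most $\nu\ln2$.

Both reservoirs have the form $r\Phi_z+(1-r)\operatorname{tr}(\cdot)\,\sigma_z$. On their direct sum, with probability $r$, measure the summand and apply its channel $\Phi_z$. Otherwise, reset to the equal mixture of the two states $\sigma_z$. The solution of this strictly contractive reservoir is the equal mixture of the two solutions. With the direct sum of the readouts, its output is $\lambda F_\alpha$. Its cost is the average of the two costs, which is $O(k2^{-k})$. ∎

## IV. Discussion

Theorem 8 also explains the weak-signal limit in Theorem 4. The four-level reservoir has $\chi_T\le\ln2$ and $\mathcal C(H_T)=\infty$, so the inequality $\chi_T\ge\mathcal C(H_T)$ fails in general. For the linear part of the output, however, the corresponding bound holds at every signal strength.

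### A. Linear filters

For a real sequence $h=(h_k)_{k\ge0}$, define
$$\|h\|_*=\sup\Big|\sum_k\phi_kh_k\Big|,$$
where the supremum runs over the complex polynomials $\phi(\zeta)=\sum_k\phi_k\zeta^k$ bounded by one on the unit disc.

**Proposition 9.** *Let the inputs be uniform on $\{-1,1\}$.*

*(i) If $\sum_k|h_k|<\infty$, the target $F=\sum_kh_kz_{-k}$ has $\mathcal C(F)=\frac12\|h\|_*^2$.*

*(ii) Every stable reservoir satisfies $\chi_T\ge\frac12\|h\|_*^2$, where $h_k=\mathbb E[H_Tz_{-k}]$.*

*Proof.* Von Neumann's inequality [22] states that $\|\phi(A)\|\le1$ for every such polynomial and every Hilbert space operator with $\|A\|\le1$. Hence, if $\|A\|\le1$ and $\|c\|\le1$,
$$h_k=\langle c,A^kb\rangle\text{ for all }k\quad\Longrightarrow\quad\|h\|_*\le\|b\|.\tag{17}$$

(i) The kernel is $zh_{|w|}$. Given a Euclidean SAS with this kernel, average over $w$ and apply (17) with $A=\mathbb Ep(z)$ and $b=q(1)$. This gives $\mathcal C(F)\ge\frac12\|h\|_*^2$.

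Conversely, let $h\ne0$. The Hahn–Banach and Riesz theorems give a complex measure $\nu$ on the unit circle with $h_k=\int\zeta^kd\nu$ and total variation $\|\nu\|=\|h\|_*$. Regard $L^2(|\nu|)$ as a real Hilbert space. Let $p(z)$ be multiplication by $\zeta$, and put
$$c=\|\nu\|^{-1/2},\qquad q(z)=z\,\|\nu\|^{1/2}\frac{d\nu}{d|\nu|}.$$
This system has kernel $zh_{|w|}$ and cost $\frac12\|h\|_*^2$.

(ii) Write $T_{\pm1}\bar\rho=\bar\rho\pm\Delta$, so that $h_k=\operatorname{tr}[\Delta\,(\bar T^*)^kO]$. Measuring a Hermitian $X$ in these two states gives probabilities $\pi_j\pm\delta_j$. By monotonicity and (2),
$$\chi_T\ge\sum_{\pi_j>0}\pi_j\,\psi(|\delta_j|/\pi_j)\ge\frac12\sum_{\pi_j>0}\frac{\delta_j^2}{\pi_j}.$$
The Cauchy–Schwarz inequality gives $|\operatorname{tr}(\Delta X)|\le\sqrt{2\chi_T}\,[\operatorname{tr}(\bar\rho X^2)]^{1/2}$. In the Hilbert seminorm $[\operatorname{tr}(\bar\rho X^2)]^{1/2}$, the readout has norm at most one, and $\bar T^*$ is non-expansive by Kadison's inequality. Apply (17) to its adjoint on the quotient by the null space. ∎

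**Example 10.** A pure delay has $\|h\|_*=1$. So does the exponential kernel $h_k=\tau^k$ for every $0\le\tau<1$. These tasks all have $\mathcal C=1/2$, which is the constant in Nayak's bound for the latest bit.

A sharp cutoff is more expensive. Landau [23] proved that the supremum of $|\phi_0+\dots+\phi_{m-1}|$, over analytic functions bounded by one on the disc, is
$$G_m=\sum_{k=0}^{m-1}\binom{2k}k^216^{-k}\sim\frac{\ln m}\pi.$$
Fejér means show that polynomials give the same supremum. The moving sum $z_0+\dots+z_{-m+1}$ therefore has $\mathcal C=G_m^2/2$. This equals $25/32$ for $m=2$ and grows like $(\ln m)^2/(2\pi^2)$. A bound based on a single coefficient of $h$ thus misses an unbounded factor.

### B. Comparison with classical reservoirs

A *classical* reservoir is a finite Markov chain with input-dependent transition probabilities and a readout function bounded by one. Let $\mathcal C_{\rm cl}(F)$ be the infimum of $\liminf_n\chi_{T_n}/\lambda_n^2$ over the sequences in Theorem 4(i) that consist of classical reservoirs. The constant in the next statement, and the Gaussian argument behind it, come from the little Grothendieck theorem [24].

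**Proposition 11.** *Every target satisfies*
$$\mathcal C(F)\le\mathcal C_{\rm cl}(F)\le\frac\pi2\,\mathcal C(F).$$
*No constant smaller than $\pi/2$ is valid for all finite input sets, input laws and targets.*

*Proof.* The first inequality is Theorem 4(i). For the second, we may assume that $F\ne0$ and $\mathcal C(F)<\infty$. Take a system of rate $r$ and cost $Q$ on $\mathbb R^K$ from Lemma 1(ii). Rescaling $c$ and $q$ makes $\|c\|=1$ without raising the cost.

Work in $L^2$ of the standard Gaussian measure, and write $\hat v=\langle v,\cdot\rangle$. For $\|M\|\le1$, consider the transition $x\mapsto Mx+(I-MM^\top)^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector. It preserves the measure and acts on densities by an operator $\Omega_M$ with $\|\Omega_M\|\le1$ and $\Omega_M\hat v=\widehat{Mv}$.

Let $E$ be the conditional expectation onto a finite partition. For small $\lambda$, the rule
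$$\varphi\mapsto rE\,\Omega_{p(z)/r}\,\varphi+(1-r)+\lambda\sqrt{\pi/2}\;E\,\widehat{q(z)}$$
on probability densities defines a strictly contractive Markov chain on the cells. Its mean density is $1$, so its cost is at most $\frac\pi2Q\lambda^2+O(\lambda^3)$.

Use the readout $E\operatorname{sgn}\hat c$, which has mean zero, and recall that $\int\hat v\operatorname{sgn}\hat c=\sqrt{2/\pi}\,\langle c,v\rangle$. The output kernel divided by $\lambda$ is independent of $\lambda$ and is $O(r^{|w|})$, uniformly in the partition. Along partitions with $E\to I$ strongly, it converges to $\langle c,p_wq(z)\rangle$. The functionals then converge uniformly, and a diagonal choice proves the second inequality.

For sharpness, let $D$ be a finite subset of the unit sphere of $\mathbb R^K$, with $\mu$ invariant under signed permutations of the coordinates. Then $\mathbb Ez=0$ and $\mathbb Ezz^\top=I/K$. Take $F=\langle z_{-1},z_0\rangle$, whose kernel is $\langle z,w\rangle$ for $|w|=1$ and zero otherwise. On $\mathbb R^K\oplus\mathbb Re$, the system $q(z)=z$, $p(z)=ez^\top$, $c=e$ shows that $\mathcal C(F)\le1/2$.

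Put $\kappa=\max_{\|v\|=1}\mathbb E|\langle v,z\rangle|$. In a classical reservoir, each $T_w^*O$ is a function of the state $j$ that is bounded by one. Averaging over letters $w$, the vector $m(j)=\mathbb E_w[w\,(T_w^*O)(j)]$ therefore has norm at most $\kappa$. The functions $X_z(j)=K\langle z,m(j)\rangle$ satisfy $|X_z|\le K$ and $\mathbb E_zX_z(j)^2\le K\kappa^2$. Along a sequence as in Theorem 4(i), formula (4), Lemma 2 and the Cauchy–Schwarz inequality give
$$\lambda(1+o(1))=\mathbb E\operatorname{tr}[(T_z\bar\rho-\bar\rho)X_z]\le\sqrt{2K\kappa^2\chi_T}+\tfrac13K\chi_T.$$
Hence $\mathcal C_{\rm cl}(F)\ge1/(2K\kappa^2)$. Let $\mu$ approach the uniform measure on the sphere, and then let $K\to\infty$. In this limit $K\kappa^2\to2/\pi$. ∎

## V. Conclusions

For independent, identically distributed inputs from a finite set and a bounded readout, the two obstructions of [4] are governed in the weak-signal limit by the same constant. When $\mathcal C(F)$ is finite and positive, a stable reservoir with output close to $\lambda F$ must remove about $\mathcal C(F)\lambda^2$ of entropy per step. In the limits of Theorem 5, a unital reservoir needs about $\mathcal C(F)\lambda^2/\ln2$ qubits for each step that it is to run. Constructions show that neither constant can be improved. The SAS representation supplies the constant, and for outputs of stable reservoirs it reduces the computation to a semidefinite program. It also shows that contraction in an arbitrary norm, although it characterizes stability, does not guarantee a quadratic cost.

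Several questions remain open. We have not treated correlated inputs or worst-case tracking error, and our optimal reservoirs obey no locality constraint. We have not determined the optimal cost at a fixed signal strength. The two bounds in Theorem 8 fix the exponent but differ by logarithmic factors.
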